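\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Order Barriers for Cyclic Steepest Descent\\ with Arbitrary Cycle Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent applies each exact line-search stepsize several times
in a row. For strictly convex quadratics with two distinct Hessian
eigenvalues, Li and Wang showed that the best fixed cycle length gives
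$R$-order $\sqrt3$ per update. We ask what can be gained, in exact
arithmetic, by choosing every cycle length freely and with full knowledge of
the problem. Unless the initial gradient is zero or an eigenvector, no reuse
of earlier steepest descent stepsizes, with any delays, has order above
$\sqrt3$. If the Hessian has $d\ge2$ distinct eigenvalues, then from almost
every initial point all sequences of cycle lengths have order at most
$\exp\bigl(c_*/\binom d2\bigr)$, where
$c_*=\max_{u>0}u^2/(\ee^u-1)=0.6476\ldots$. This constant is sharp as
$d\to\infty$. For every such Hessian and every initial point outside an
explicit null set, we construct cycle lengths, depending on both, that attain
the exponent $c_*/\binom d2$ up to a factor $1-O(d^{-1/4})$.
\end{abstract}

\section{Introduction}

Consider minimizing
\begin{equation}\label{eq:f}
 f(x)=\tfrac12(x-x_*)^\trans A(x-x_*),\qquad x\in\R^n,\quad A=A^\trans\succ0,
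\end{equation}
by cyclic steepest descent (CSD), in which one exact line search supplies the
stepsize for a whole cycle of gradient updates. The error after $k$ updates
can then decay like $\exp(-\ee^{\gamma k})$. We call $\gamma$ the exponent
of the orbit, so that $\ee^\gamma$ is its $R$-order. Our question is how
large $\gamma$ can be when $A$ has $d$ distinct eigenvalues and the length
of every cycle may be chosen at will.

CSD is one of the gradient methods with retards of Friedlander, Mart\'inez,
Molina, and Raydan~\cite{fmmr}. Dai and Fletcher~\cite{df} used a simplified
model to predict superlinear convergence for cycle lengths $m>d/2$. Shen, Li,
and Dai~\cite{sld} analyzed the actual method in two dimensions. For $d=2$,
Li and Wang~\cite{lw} classified all orbits and found the exponent
$\log(2m-1)/m$. They also observed that $m=2$ is the best fixed cycle length,
and that observation is our starting point. For $3\le d<2m$,
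Gu~\cite[Theorem~2.1]{gu} proved that almost every orbit has exponent at
least
\begin{equation}\label{eq:gu}
 \frac1m\min\Bigl\{\frac1{d-1}\log\frac{2m-1}{d-1},\ \frac1{d-2}\Bigr\}.
\end{equation}
The maximum of \eqref{eq:gu} over $m$ is $(\ee^{-1}+o(1))/\binom d2$ as
$d\to\infty$. These results leave open whether a better schedule could exceed
the order $\sqrt3$ for $d=2$, or avoid the quadratic loss in $d$.

Neither is possible. Put
\begin{equation}\label{eq:cstar}
 c_*:=\max_{u>0}\frac{u^2}{\ee^u-1}=0.6476\ldots,\qquad
 \gamma_d:=\frac{2c_*}{d(d-1)},
\end{equation}
and let $u_*=1.5936\ldots$ be the maximizer. Theorem~\ref{thm:sqrt3} bounds
the order by $\sqrt3$ for arbitrary delays and every nonzero initial gradient
that is not an eigenvector. Theorem~\ref{thm:barrier} bounds the exponent by
$\gamma_d$ for almost every initial point, simultaneously for all sequences of
cycle lengths. Theorem~\ref{thm:attain} constructs, outside an explicit null
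set, cycle lengths with exponent at least $(1-O(d^{-1/4}))\gamma_d$. Thus the
best exponent is, almost everywhere,
\[
 \bigl(c_*-O(d^{-1/4})\bigr)\Big/\binom d2 ,
\]
uniformly in the positions and multiplicities of the eigenvalues. For large
$d$ this exceeds the best guarantee in \eqref{eq:gu} by a factor tending to
$\ee c_*\approx1.76$. The constructed schedule uses the spectral components
of the gradient. Its purpose is to show that the barrier is sharp, and it is
not offered as a practical rule.

Two ingredients are borrowed. The piecewise linear map of
Section~\ref{sec:attain} is the simplified model of Dai and Fletcher. The
Jacobian identity, preimage count, and thin-band estimate in
Lemma~\ref{lem:generic} are due to Gu~\cite[Lemmas~5.1 and~6.1]{gu}, who also
used union bounds over families of schedules~\cite{gu2}. The new ingredients
are a covering inequality, which produces the constant $c_*$, and a steering
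construction that nearly attains equality in it.

Section~\ref{sec:levels} introduces logarithmic coordinates.
Sections~\ref{sec:sqrt3} and~\ref{sec:barrier} prove the two barriers, and
Section~\ref{sec:attain} gives the construction.

\section{Delayed Stepsizes and Spectral Levels}\label{sec:levels}

Write $e_k=x_k-x_*$ and $g_k=Ae_k$, and let $\norm{\cdot}$ be the Euclidean
norm. A \emph{delay sequence} is any sequence of integers
$0\le\tau(k)\le k$. It generates the orbit
\begin{equation}\label{eq:method}
 x_{k+1}=x_k-\frac{g_k}{\mu_{\tau(k)}},\qquad
 \mu_j:=\frac{g_j^\trans Ag_j}{g_j^\trans g_j}.
\end{equation}
A \emph{cycle schedule} is a delay sequence with $\tau(k)\in\{\tau(k-1),k\}$
for $k\ge1$, and a cycle starts whenever $\tau(k)=k$. Every rule for
selecting cycle lengths, adaptive or not, produces a cycle schedule. The upper
and lower exponents $\overline\gamma$ and $\underline\gamma$ of an orbit are
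the upper and lower limits of
\[
 k^{-1}\log\max\{1,-\log\norm{e_k}\}.
\]

Let $\lambda_1<\dots<\lambda_d$ be the distinct eigenvalues of $A$, with
$d\ge2$, and let $P_i$ be the spectral projectors. Scaling $f$ does not
change the iterates, so we assume $\lambda_d-\lambda_1=1$. Set
\[
 \delta:=\min_i(\lambda_{i+1}-\lambda_i),\qquad K:=\log(2d/\delta).
\]
For $y\in\R^d$ define
\[
 p_i(y):=\frac{\ee^{-y_i}}{\sum_j\ee^{-y_j}},\qquad
 \mu(y):=\sum_ip_i(y)\lambda_i,\qquad
 h_i(y):=-\log|\lambda_i-\mu(y)|\ge0 .
\]
Suppose that $P_ig_0\ne0$ for all $i$. The \emph{levels} of an orbit are
given by
\begin{equation}\label{eq:levels}
 y_i(0):=-\log\norm{P_ig_0}^2,\qquad
 y(k+1):=y(k)+2h\bigl(y(\tau(k))\bigr).
\end{equation}
By induction,
$\norm{P_ig_k}^2=\ee^{-y_i(k)}\prod_{j<k}\mu_{\tau(j)}^{-2}$ and
$\mu_k=\mu(y(k))$. Each level is nondecreasing in $k$. A level becomes
$+\infty$ if its component is annihilated. This never happens for $i=1$ or
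$i=d$, because $\lambda_1<\mu_k<\lambda_d$. With $Y_k:=\min_iy_i(k)$ we have
\begin{equation}\label{eq:error}
 -2\log\norm{e_k}=Y_k+O(k+1),
\end{equation}
where the constant depends only on $A$. Adding a common constant to all levels
does not affect the stepsizes.

An index with the smallest level is called a \emph{leader}. The \emph{lead} of
index $i$ is
\[
 s_i(y):=\bigl(\min_{j\ne i}y_j-y_i\bigr)^+ ,
\]
which is zero unless $i$ is the unique leader. Let $\mu^{(i)}(y)$ be the mean
of the eigenvalues $\lambda_j$, $j\ne i$, with weights proportional to
$\ee^{-y_j}$. Put
\[
 \rho(y):=\min_i|\mu^{(i)}(y)-\lambda_i|,\qquad
 \osc y:=\max_iy_i-\min_iy_i .
\]
A small value of $\rho$ means that the contributions from the two sides of an
interior eigenvalue nearly cancel.

\begin{lemma}[Effect of one stepsize]\label{lem:step}
For every $y\in\R^d$ and every index $i$:
\begin{enumerate}
\item[(i)] $h_i(y)\le s_i(y)+\log(2/\rho(y))$.
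\item[(ii)] $h_1(y)\le(y_d-y_1)^++K$ and $h_d(y)\le(y_1-y_d)^++K$. This
remains true if some interior levels are $+\infty$.
\item[(iii)] If the levels differ pairwise by at least $K$, then
$|h_i(y)-s_i(y)|\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have
\begin{equation}\label{eq:factor}
 \mu-\lambda_i=(1-p_i)(\mu^{(i)}-\lambda_i),\qquad
 1-p_i\ge\max_{j\ne i}\frac1{1+\ee^{y_j-y_i}}\ge\tfrac12\ee^{-s_i}.
\end{equation}
This gives (i). It also gives (ii), since $|\mu^{(i)}-\lambda_i|\ge\delta$
for $i\in\{1,d\}$.

For (iii), let $i$ be the leader and let $j$ have the second smallest level.
Then $\ee^{-s_i}/d\le p_j\le\ee^{-s_i}$ and
\[
 \Bigl|\frac{\mu-\lambda_i}{p_j}-(\lambda_j-\lambda_i)\Bigr|
 \le d\ee^{-K}=\frac\delta2 .
\]
Hence $|\mu-\lambda_i|/p_j\in[\delta/2,2]$, and so $|h_i-s_i|\le K$. Moreover
$|\mu-\lambda_i|\le1-p_i\le d\ee^{-K}=\delta/2$. Every $l\ne i$ therefore has
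$0\le h_l\le\log(2/\delta)\le K$, while $s_l=0$.
\end{proof}

\section{Arbitrary Delays and the Order $\sqrt3$}\label{sec:sqrt3}

For two eigenvalues and a constant delay, the logarithmic ratio of the two
components obeys a linear recurrence; see~\cite{bb} for delay one
and~\cite{xu} for longer delays. We replace its characteristic roots by a
piecewise linear function that controls all delays at once.

\begin{theorem}[Barrier for all delays]\label{thm:sqrt3}
Let $A=A^\trans\succ0$, and suppose that $g_0$ is neither zero nor an
eigenvector. There is a constant $C=C(A,g_0)$ such that every delay sequence
satisfies
\[
 \norm{e_k}\ge\exp(-C\,3^{k/2}),\qquad k\ge0 .
\]
In particular, $\overline\gamma\le\frac12\log3$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt3}]
After discarding the eigenspaces in which $g_0$ has no component, we are in
the setting of Section~\ref{sec:levels}. Put
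\[
 t_k:=y_d(k)-y_1(k),\qquad a_k:=\max_{j\le k}t_j^+,\qquad
 b_k:=\max_{j\le k}(-t_j)^+ .
\]
We omit the index $k$ and mark index $k+1$ by a prime.
Lemma~\ref{lem:step}(ii) gives
\[
 t-2a-2K\le t'\le t+2b+2K .
\]
Define
\[
 V:=\max\Bigl\{\sqrt3\,a,\ \sqrt3\,b,\ t+2b,\ \frac{t+4b}{\sqrt3},\
 2a-t,\ \frac{4a-t}{\sqrt3}\Bigr\}.
\]
We claim that $V'\le\sqrt3\,(V+2K)$. The bounds on $t'$ give
$a',b'\le V+2K$, which settles the first two entries of $V'$. If $b'>b$,
then $t'=-b'$, so the third and fourth entries equal $b'$ and $\sqrt3\,b'$.
If $b'=b$, then
\[
 t'+2b'\le t+4b+2K\le\sqrt3\,V+2K
\]
and
\[
 t'+4b'\le(t+4b)+2b+2K\le\frac5{\sqrt3}V+2K\le3V+2K .
\]
The last two entries follow from the symmetry $(t,a,b)\mapsto(-t,b,a)$. This
proves the claim, so $a_k\le V_k=O(3^{k/2})$ uniformly in $\tau$. Finally,
\[
 Y_k\le y_1(k)\le y_1(0)+2\sum_{j<k}(a_j+K)=O(3^{k/2}),
\]
and \eqref{eq:error} gives the theorem.
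\end{proof}

\begin{remark}
Let $d=2$, and suppose that the two components of $g_0$ are nonzero and have
different norms. By~\cite[Proposition~4.1]{lw}, CSD with $m=2$ has
$-\log\norm{e_k}$ of exact order $3^{k/2}$. It is therefore optimal among all
delay sequences, up to a constant factor in $-\log\norm{e_k}$.
\end{remark}

\section{The Barrier for $d$ Distinct Eigenvalues}\label{sec:barrier}

In the absence of cancellation, an update moves only one level appreciably,
and it moves that level by at most about twice a lead that it once held.
Leads of different indices occupy disjoint parts of the level axis, whereas
every level must traverse the whole axis. The next result quantifies this
conflict. It is purely combinatorial and allows arbitrary delays.

\begin{proposition}[Covering inequality]\label{prop:cover}
Let $d\ge2$, $N\ge1$, $E>0$, and $y(0),\dots,y(N)\in\R^d$. Suppose that for
each $k<N$ there is an index $0\le\tau(k)\le k$ such that
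\begin{equation}\label{eq:hyp}
 0\le y_i(k+1)-y_i(k)\le2s_i\bigl(y(\tau(k))\bigr)+2E,\qquad i=1,\dots,d .
\end{equation}
Then $Y_k=\min_iy_i(k)$ satisfies
\[
 Y_N-Y_0\le\ee^4(N+d+1)\bigl(\osc y(0)+NE\bigr)\,\ee^{\gamma_dN}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Put $M:=\osc y(0)+NE$ and $H:=(N+d+1)M$, and translate the levels so that
$Y_0=H$. Let $Z\ge Y_N$ be the second smallest entry of $y(N)$, counted with
multiplicity, and let $T:=\log(Z/H)$. It suffices to prove
$T\le\gamma_dN+4$, and we may assume $T>0$.

\emph{A partition of the level axis.}
Choose a leader at each time, and split $\{0,\dots,N\}$ into maximal runs with
the same leader. If a run starts at time $j$ and the next starts at $j'$,
assign to it the interval $[Y_j,Y_{j'})$. Assign $[Y_j,Z)$ to the last run.
These intervals, at most $N+1$ in number, partition $[H,Z)$. Each is said to
be owned by the leader of its run.

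Let $i$ be the leader at a time $j$ whose run has the interval $I$. Then
$y_i(j)$ is at least the left endpoint of $I$. Since levels are nondecreasing,
some other level at time $j$ is at most the right endpoint. Hence
$s_i(y(j))\le|I|$. Define the nondecreasing step functions
\[
 W_i(z):=M+\max\{|I|:\ I\ne\emptyset\text{ is owned by }i,\ \min I\le z\},
\]
with $\max\emptyset=0$.

\emph{Counting updates.}
In update $k$, the index $i$ that led at time $\tau(k)$ moves by at most
$2W_i(y_i(k))$. Every other index moves by at most $2E\le2M/N$. Therefore
\[
 \sum_i\int_{y_i(k)}^{y_i(k+1)}\frac{dz}{W_i(z)}\le2+\frac{2(d-1)}N .
\]
Each initial segment $[H,y_i(0)]$ has length at most $M$, so the integral of
$1/W_i$ over it is at most $1$. At time $N$ only the leader can lie below $Z$.
Its remaining segment $[Y_N,Z)$ lies in an interval that it owns, and so also
contributes at most $1$. Summing, we obtain
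\begin{equation}\label{eq:upper}
 S:=\sum_{i=1}^d\int_H^Z\frac{dz}{W_i(z)}\le2N+3d .
\end{equation}

\emph{A lower bound for $S$.}
For each $i$, split $[H,Z)$ into the maximal pieces $[a,b)$ on which $W_i$ has
a constant value $W$. To each piece attach the positive numbers
\[
 u:=\log(b/a),\qquad v:=\log(1+W/a).
\]
Summing over the pieces of all $d$ functions gives
\[
 S=\sum\frac{\ee^u-1}{\ee^v-1},\qquad\sum u=dT .
\]
At most $d$ pieces have $W=M$, and for these $v\le M/H$. Any other piece of
$W_i$ has $W=M+|I|$, where $I$ is owned by $i$ and starts at $a$. For such a
piece, $v\le\log(1+|I|/a)+M/H$. Distinct pieces use distinct intervals $I$,
and these intervals are disjoint subsets of $[H,Z)$. Hence
\[
 \sum v\le T+(N+d+1)M/H=T+1 .
\]

We next check that
\begin{equation}\label{eq:scalar}
 \frac{\ee^u-1}{\ee^v-1}\ge\frac{u(u-v)}{c_*v},\qquad u,v>0 .
\end{equation}
This is trivial for $u\le v$. The function
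$\phi(t):=(\ee^t-1)/t=\int_0^1\ee^{tr}\,dr$ is log-convex with $\phi(0)=1$,
so $\phi(u)\ge\phi(v)\phi(u-v)$ for $u>v$. Also $\phi(t)\ge t/c_*$ by
\eqref{eq:cstar}. The left side of \eqref{eq:scalar} equals
$u\phi(u)/(v\phi(v))$, so \eqref{eq:scalar} follows.

By \eqref{eq:scalar} and the Cauchy--Schwarz inequality,
\[
 c_*S\ge\sum\frac{u^2}v-\sum u\ge\frac{d^2T^2}{T+1}-dT\ge d(d-1)T-d^2 .
\]
Together with \eqref{eq:upper}, this gives
$T\le\gamma_dN+(3c_*+d)/(d-1)\le\gamma_dN+4$.
\end{proof}

A schedule chosen with knowledge of the problem could try to escape
\eqref{eq:hyp} by steering toward cancellation. From almost every initial
point it can gain very little in this way.

\begin{lemma}[Limited cancellation]\label{lem:generic}
Fix $A$. For almost every $x_0$ there is a constant $C$ such that
$\log(2/\rho(y(j)))\le C(j+1)$ at every cycle start $j$ of every cycle
schedule.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
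We work on $\R^d$ modulo constant vectors. Let $\vol$ be Lebesgue measure in
the coordinates $(y_j-y_i)_{j\ne i}$, which does not depend on $i$. Polar
coordinates in each eigenspace show that a null set of classes $y(0)$
corresponds to a null set of points $x_0$. We first reprove Gu's two
estimates, because they are needed here for every $m\ge1$.

A cycle of length $m$ acts by $F_m(y):=y+2mh(y)$, which is smooth where
$\rho>0$. The matrix
$\partial h_i/\partial y_j=-p_j(\lambda_j-\mu)/(\lambda_i-\mu)$ has rank one
and trace $-1$, and it annihilates constant vectors. So $F_m$ has Jacobian
$1-2m$ on the quotient. A preimage of $y'$ is determined by its value of
$\mu$, which must solve
\[
 \sum_i\ee^{-y_i'}(\lambda_i-\mu)^{1-2m}=0 .
\]
The left side is strictly increasing between consecutive eigenvalues, so there
are at most $d-1$ preimages. Thus, for measurable $X$,
\begin{equation}\label{eq:pull}
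 \vol(F_m^{-1}X)\le d\,\vol X .
\end{equation}

For $0<\eta<\delta/2$ and $R>0$ we also have
\begin{equation}\label{eq:band}
 \vol\{y:\osc y\le R,\ \rho(y)<\eta\}\le C_A\,\eta R^{d-2}.
\end{equation}
Indeed, this set is covered by the sets, indexed by $j\ne i$, on which
$\osc y\le R$, $|\mu^{(i)}-\lambda_i|<\eta$, and $j$ has weight at least $1/d$
in $\mu^{(i)}$. The mean $\mu^{(i)}$ is monotone in $y_j$. On such a set its
derivative has modulus at least $|\lambda_j-\mu^{(i)}|/d\ge\delta/(2d)$. Each
section in the direction $y_j$ therefore has measure at most $4d\eta/\delta$,
and Fubini's theorem gives \eqref{eq:band}.

Now suppose $\osc y(0)\le R$, put $\Lambda:=4d\,3^{d-2}$, and call a cycle
start $j$ bad if $\rho(y(j))<\eta\Lambda^{-j}$. Let $j$ be the first bad start
of some schedule. By Lemma~\ref{lem:step}(i), the numbers
$D_k:=\max_{l\le k}\osc y(l)$ satisfy
\[
 D_{k+1}\le3D_k+2\log(2/\eta)+2k\log\Lambda,\qquad k<j .
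\]
Hence $\osc y(j)\le3^jR_\eta$, where $R_\eta:=R+\log(2\Lambda/\eta)$. There
are at most $2^j$ ways to divide $j$ updates into cycles, and each has at most
$j$ cycles. By \eqref{eq:pull} and \eqref{eq:band}, the initial classes with
$\osc y(0)\le R$ for which some schedule has a bad start have measure at most
\[
 \sum_{j\ge0}(2d)^j\,C_A\,\eta\Lambda^{-j}(3^jR_\eta)^{d-2}
 =2C_A\,\eta R_\eta^{d-2}.
\]
This tends to zero with $\eta$. Since $R$ is arbitrary, almost every initial
point admits an $\eta>0$ for which no schedule has a bad start.
\end{proof}

\begin{theorem}[Barrier for all cycle schedules]\label{thm:barrier}
Let $A=A^\trans\succ0$ have $d\ge2$ distinct eigenvalues. For almost every
$x_0$ there is a constant $C$ such that every cycle schedule satisfies
\[
 \norm{e_k}\ge\exp\bigl(-Ck^3\ee^{\gamma_dk}\bigr),\qquad k\ge1 .
\]
In particular, $\overline\gamma\le\gamma_d$.
\end{theorem}

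\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Every value $\tau(k)$ is a cycle start. By Lemmas~\ref{lem:step}(i)
and~\ref{lem:generic}, all levels are finite and \eqref{eq:hyp} holds for
$k<N$ with $E=O(N)$, uniformly in the schedule.
Proposition~\ref{prop:cover} gives $Y_N=O(N^3\ee^{\gamma_dN})$, and
\eqref{eq:error} converts this into the stated bound.
\end{proof}

\begin{remark}
A third eigenvalue already lowers the best almost-everywhere order from
$\sqrt3$ to at most $\ee^{\gamma_3}<1.25$. For $d\ge3$ a null set must be
excluded, since a gradient supported on two eigenspaces can have order
$\sqrt3$.
\end{remark}

The cyclic structure was used only to limit cancellation. An arbitrarily small
random admixture of the minimal gradient stepsize does the same for all
delays. Convex combinations of this kind were studied, for delay one, by Dai,
Huang, and Liu~\cite{dhl}.

\begin{proposition}[Randomized stepsizes with arbitrary delays]\label{prop:random}
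Let $A$ be as in Theorem~\ref{thm:barrier}, with $P_ig_0\ne0$ for all $i$. Let
$\theta_0,\theta_1,\dots$ be independent and uniform on $[0,\omega]$, where
$0<\omega\le1$. In \eqref{eq:method}, replace $\mu_j$ by $\hat\mu_j$, where
\[
 \frac1{\hat\mu_j}:=(1-\theta_j)\frac{g_j^\trans g_j}{g_j^\trans Ag_j}
 +\theta_j\frac{g_j^\trans Ag_j}{g_j^\trans A^2g_j}.
\]
Then, almost surely, every delay sequence has $\overline\gamma\le\gamma_d$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Define the levels using the increments
$-2\log|\lambda_i-\hat\mu_{\tau(k)}|$. Since
$\hat\mu_j\in[\lambda_1,\lambda_d]$, they are nondecreasing and satisfy
\eqref{eq:error}. Below, $C$ denotes constants depending only on $A$ and
$\omega$.

Fix $\tau(0),\dots,\tau(j-1)$ and condition on $\theta_0,\dots,\theta_{j-1}$.
This determines $y=y(j)$, which we suppose finite. Let $l$ be a leader, and
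put $\sigma^2:=\sum_ip_i(\lambda_i-\mu)^2$. Then
\[
 \delta^2p_l(1-p_l)\le\sigma^2\le1-p_l,\qquad p_l\ge1/d,\qquad
 \tfrac12\ee^{-s_l}\le1-p_l\le d\ee^{-s_l}.
\]
The variable $\hat\mu_j$ lies in $[\mu,\mu+\sigma^2/\mu]$ and has density at
most $C/\sigma^2$. So its density is at most $C\ee^{s_l}$, and
$|\hat\mu_j-\lambda_l|\le C\ee^{-s_l}$. It follows that
\[
 \Pr\bigl(|\hat\mu_j-\lambda_i|<\eta\,\ee^{-s_i}\bigr)\le C\eta
 \qquad\text{for all $i$ and all }0<\eta<\delta/2 .
\]
For $i=l$ this is the density bound. For $i\ne l$ the event is empty unless
$C\ee^{-s_l}\ge\delta/2$, and in that case the density is bounded by a
constant.

There are $j!$ choices of $\tau(0),\dots,\tau(j-1)$. Apply the estimate with
$\eta/(j+2)!$ in place of $\eta$, at the first time it could be violated, and
sum over $i$, $j$, and these choices. With probability at least $1-C\eta$,
\[
 |\hat\mu_j-\lambda_i|\ge\frac{\eta\,\ee^{-s_i(y(j))}}{(j+2)!}
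\]
for all $i$, all $j$, and all delay sequences. Letting $\eta\to0$ shows that,
almost surely, \eqref{eq:hyp} holds with $E=O(N^2)$ for every delay sequence.
Proposition~\ref{prop:cover} and \eqref{eq:error} now give the claim.
\end{proof}

\section{Asymptotically Optimal Cycle Lengths}\label{sec:attain}

We return to the exact stepsizes of \eqref{eq:method}. The proof of
Proposition~\ref{prop:cover} suggests keeping the levels near a geometric
progression and multiplying the lowest one by $\ee^{u_*}$ in each long cycle.
The difficulty is that cycle lengths are integers. Changing a length by one
moves the landing point by twice the lead, which is comparable to the spacing
of the progression. We overcome this by keeping two levels very close
together. Short cycles applied to this pair adjust the lead finely before each
long cycle.

A \emph{plan} is a finite list of cycle lengths. We design plans for the
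\emph{model cycle}
\[
 G_m(w):=w+2m\,s(w),
\]
which advances the leader by $2m$ times its lead and fixes the other levels.
As before, the actual cycle is $F_m(y)=y+2mh(y)$.

\begin{lemma}[Model error]\label{lem:model}
Let a plan have $N$ updates in total, let $\norm{y-w}_\infty\le D$, and put
$D_*:=5^N(D+K)$. Suppose that along the model orbit from $w$ the levels at
each cycle start differ pairwise by at least $2D_*$. Then the actual orbit
from $y$ ends within $D_*$ of the model orbit in every coordinate.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Suppose that the deviation $D'$ at a cycle start satisfies $D'+K\le D_*$. The
actual levels then differ pairwise by at least $K$. The map $s$ is
$2$-Lipschitz in the maximum norm. By Lemma~\ref{lem:step}(iii), the deviation
after a cycle of length $m$ is therefore at most $(1+4m)D'+2mK$. Thus $D'+K$
grows by a factor of at most $1+4m\le5^m$, and induction over the cycles
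proves the lemma.
\end{proof}

The fine adjustment rests on an elementary second-difference argument, in the
spirit of van der Corput's method.

\begin{lemma}[Near-integer values]\label{lem:integer}
Let $0<\kappa\le1/100$, and let $\psi\in C^2[0,2/\kappa]$ satisfy
$\kappa\le\psi''\le2\kappa$. Then for some integer $j\in[0,2/\kappa]$, the
value $\psi(j)$ is within $4\sqrt\kappa$ of an integer.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:integer}]
The differences $\beta_j:=\psi(j+1)-\psi(j)$ satisfy
$\kappa\le\beta_{j+1}-\beta_j\le2\kappa$. Let $l:=\lceil\beta_0\rceil$, and
let $j_0$ be the first index with $\beta_{j_0}\ge l$. Then $j_0\le1/\kappa+1$
and $\beta_{j_0}\le l+2\kappa$. Put $t_0:=\lceil\sqrt{2/\kappa}\,\rceil$, so
that $j_0+t_0+1\le2/\kappa$. For $0\le t\le t_0$,
\[
 t\kappa\le\beta_{j_0+t}-l\le2(t+1)\kappa\le4\sqrt\kappa .
\]
As $j$ runs from $j_0$ to $j_0+t_0+1$, the number $\psi(j)-lj$ thus increases
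by at least $\kappa t_0^2/2\ge1$, in steps of at most $4\sqrt\kappa$. It must
pass within $4\sqrt\kappa$ of an integer.
\end{proof}

\begin{theorem}[Sharpness of the constant]\label{thm:attain}
There are absolute constants $C$ and $d_0$ with the following property. Let
$A=A^\trans\succ0$ have $d\ge d_0$ distinct eigenvalues, and suppose that
\begin{equation}\label{eq:start}
 P_ig_0\ne0\quad\text{and}\quad2\mu_0\ne\lambda_i+\lambda_j
 \qquad\text{for all }1\le i\le j\le d .
\end{equation}
Then some cycle schedule, depending on $A$ and $g_0$, satisfies
\[
 \underline\gamma\ge(1-Cd^{-1/4})\,\gamma_d .
\]
\end{theorem}

The gradients excluded by \eqref{eq:start} lie in finitely many proper
subspaces and quadric cones, so they form a null set.

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
All constants implied by $O(\cdot)$ and $\asymp$ in this proof are absolute,
and $d$ is sufficiently large. Put
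\[
 \varepsilon:=d^{-1/4},\qquad r:=\ee^{u_*},\qquad q:=r^{1/(d-1)} .
\]
For a scale $z>0$ write $\Delta:=(q-1)z$, so that
$z=(d/u_*+O(1))\Delta$. A vector with ordered entries
$y_{(1)}<\dots<y_{(d)}$ is \emph{regular at scale $z$} if
\begin{equation}\label{eq:regular}
 d^{-2}\Delta\le y_{(2)}-y_{(1)}\le\varepsilon^3\Delta,\qquad
 |y_{(i+2)}-q^iz|\le B\varepsilon\Delta\quad(0\le i\le d-2).
\end{equation}
The absolute constant $B$ is fixed after \eqref{eq:landing}. Up to that point
we use only $B\varepsilon\le1/10$, and no implied constant depends on $B$.

\emph{Step 1: a model plan from scale $z$ to scale $qz$.}
Start from a vector that is regular at scale $z$, and let $b:=y_{(3)}$. If the
two lowest levels are $(a,a+\xi)$, then the model cycles of lengths one and
two act on them by
\[
 G_1:(a,a+\xi)\mapsto(a+\xi,a+2\xi),\qquad
 G_2:(a,a+\xi)\mapsto(a+\xi,a+4\xi),
\]
where each pair is listed in increasing order. Apply $G_2$ until
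$\varepsilon^3\Delta/3<\xi\le\varepsilon^3\Delta$. This takes $O(\log d)$
cycles. From now on $(a,a+\xi)$ denotes the resulting pair. Its lower member
$a$ is within $\varepsilon^3\Delta$ of the original $y_{(2)}$.

Put $\eta:=\frac12(q-1)\varepsilon^3\Delta$. Let $b'=a+J\xi$, with $J$ an
integer, be the point for which
\begin{equation}\label{eq:newpair}
 \eta\le b-b'<\eta+\xi .
\end{equation}
Since $qz-z=\Delta$, we have
\begin{equation}\label{eq:J}
 |J\xi-\Delta|\le(2B\varepsilon+3\varepsilon^3)\Delta\le\Delta/2 ,
\end{equation}
and so $J\asymp\varepsilon^{-3}$. For positive odd integers $\nu\le J-1$ and
$\nu'$, continue as follows.
\begin{enumerate}
\item Apply $J-1-\nu$ cycles of length one. The pair becomes
$(b'-(\nu+1)\xi,\ b'-\nu\xi)$.
\item Apply one cycle of length $(\nu+1)/2$. The lower member of the pair
lands at $b'$. The new leader is at $b'-\nu\xi$ and has lead $\nu\xi$.
\item Apply one cycle of length $(\nu'+1)/2$. That leader lands at
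$b'+\nu\nu'\xi$.
\end{enumerate}
We choose $\nu$ and $\nu'$ so that the last landing point is close to
$rz=q^{d-1}z$. Let $\nu_0$ be the largest odd integer not exceeding $J-1$, and
put
\[
 \Theta:=\frac{rz-b'}\xi\asymp\varepsilon^{-7},\qquad
 \kappa:=\frac{4\Theta}{\nu_0^3}\asymp\varepsilon^2,\qquad
 \psi(t):=\frac12\Bigl(\frac\Theta{\nu_0-2t}-1\Bigr).
\]
For $0\le t\le2/\kappa$ we have $\nu_0-2t=(1-O(\varepsilon))\nu_0$. Hence
$\psi''(t)=4\Theta/(\nu_0-2t)^3$ lies in $[\kappa,2\kappa]$.
Lemma~\ref{lem:integer} provides an integer $0\le j=O(\varepsilon^{-2})$ and
an integer $l$ with $|\psi(j)-l|=O(\varepsilon)$. Here $l>0$, because
$\psi(j)\asymp d$. Take $\nu:=\nu_0-2j$ and $\nu':=2l+1$. Then
\begin{equation}\label{eq:landing}
 |b'+\nu\nu'\xi-rz|=\nu\xi\,\Bigl|\nu'-\frac\Theta\nu\Bigr|
 =O(\varepsilon\Delta).
\end{equation}
Let $B$ be the implied constant in \eqref{eq:landing}, and increase $d_0$ so
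that $B\varepsilon\le1/10$.

The final levels, in increasing order, are
\[
 b',\quad y_{(3)},\ \dots,\ y_{(d)},\quad b'+\nu\nu'\xi .
\]
All but the first lie within $B\varepsilon\Delta$ of
$qz,\dots,q^{d-1}z$, respectively. The tolerance at scale $qz$ is the larger
number $qB\varepsilon\Delta$. Since $\eta\asymp d^{-7/4}\Delta$,
\eqref{eq:newpair} also gives
\[
 2qd^{-2}\Delta\le b-b'\le q\varepsilon^3\Delta-\eta .
\]
So the final vector is regular at scale $qz$. Moreover, each inequality in
\eqref{eq:regular} holds with a margin of at least $\chi_d\,z$, where
$\chi_d>0$ depends only on $d$. At every cycle start of the plan, the levels
differ pairwise by at least $d^{-2}\Delta$.

\emph{Step 2: the cost of the plan.}
All cycles except the last use
$O(\log d+\varepsilon^{-2}+\varepsilon^{-3})=O(\varepsilon d)$ updates in
total. By \eqref{eq:J} and $J-\nu=O(\varepsilon^{-2})$, we have
$\nu\xi=(1+O(\varepsilon))\Delta$. Also $rz-b'=(r-1)z+O(\Delta)$. Thus
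\eqref{eq:landing} gives $\nu'=(1+O(\varepsilon))(r-1)d/u_*$. The whole plan
therefore has at most
\begin{equation}\label{eq:cost}
 N_d:=(1+C_1\varepsilon)\,\frac{(r-1)d}{2u_*}
\end{equation}
updates, for an absolute constant $C_1$.

\emph{Step 3: the actual iteration.}
Suppose that the actual levels are regular at scale $z$. Compute the plan of
Step~1 from these levels and execute it. We apply Lemma~\ref{lem:model} with
$D=0$. Its error bound is at most $5^{N_d}K$, which is independent of $z$,
whereas the separations and margins in Step~1 are proportional to $z$. Hence
there is $z_A$ such that, for $z\ge z_A$, the actual levels after the plan are
regular at scale $qz$. The procedure can then be repeated indefinitely.

\emph{Step 4: reaching a regular vector.}
By \eqref{eq:start}, the entries of $w:=2h(y(0))$ are finite and distinct. A
first cycle of length $L$ produces the levels $y(0)+Lw$.

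We describe a model plan that starts from $w$. Let $z_1$ be large and put
$\Delta_1:=(q-1)z_1$. For $i=1,\dots,d-1$ in turn, use one cycle to move
$w_{(i)}$ to within $\osc w$ of
\[
 w_{(d)}+\tfrac12\varepsilon^3\Delta_1+(q^{i-1}-1)z_1 .
\]
This is possible for large $z_1$. The levels already moved lie above
$w_{(d)}$, so $w_{(i)}$ is the leader, and it advances in steps of
$2(w_{(i+1)}-w_{(i)})\le2\osc w$. The level $w_{(d)}$ is not moved. For large
$z_1$, the levels are distinct at each cycle start. After adding the constant
$z_1-w_{(d)}-\frac12\varepsilon^3\Delta_1$ to every entry, the final vector
satisfies \eqref{eq:regular} at scale $z_1$ with strict inequalities.

Fix this plan. The model cycles are positively homogeneous. So the same plan
takes $Lw$ to a translate of a vector that is regular at scale $Lz_1$, with
separations and margins proportional to $L$. The error bound of
Lemma~\ref{lem:model}, with $D=\norm{y(0)}_\infty$, does not depend on $L$.
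For large $L$, the actual levels therefore become regular at a scale
$z\ge z_A$, up to a common additive constant. Such a constant does not affect
the iteration.

\emph{Step 5: the exponent.}
Let $k_0$ be the number of updates used in Step~4. Since $Y_k$ is
nondecreasing, Step~3 shows that, for a constant $C'$ and all integers
$t\ge0$,
\[
 Y_k\ge\tfrac12q^tz-C'\qquad\text{whenever }k\ge k_0+tN_d .
\]
By \eqref{eq:error} and \eqref{eq:cost},
\[
 \underline\gamma\ge\frac{\log q}{N_d}
 =\frac1{1+C_1\varepsilon}\cdot\frac{2u_*^2}{(\ee^{u_*}-1)\,d(d-1)}
 \ge(1-C_1d^{-1/4})\,\gamma_d . \qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:barrier} also applies to fixed cycle lengths. Together with
\eqref{eq:gu}, it shows that the best almost-everywhere exponent for fixed $m$
lies between $(\ee^{-1}-o(1))/\binom d2$ and $c_*/\binom d2$. Gu's estimate,
optimized over $m$, therefore has the correct order in $d$.
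\end{remark}

\section{Conclusions}

With two distinct eigenvalues, no pattern of delays improves on the order
$\sqrt3$ obtained by using each steepest descent stepsize twice. With $d$
distinct eigenvalues, the best exponent over all cycle schedules is
$(c_*-o(1))/\binom d2$ from almost every initial point. For large $d$,
doubling the number of correct digits thus takes about $0.535\,d^2$ updates in
the long run, even when the cycle lengths are chosen with complete knowledge
of the problem. We have not determined the exact optimum for individual
$d\ge3$, or the best constant for fixed cycle lengths. It also remains open
whether Theorem~\ref{thm:barrier} holds for arbitrary delays without the
randomization of Proposition~\ref{prop:random}.

\end{document}
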